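# Provable Transience of In-Context Vector Arithmetic via Task-Irrelevant Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Bu et al. (2025) showed that a residual transformer with layer normalization, trained on question-answer (QA) sentences, recalls facts by adding a **task vector** to the query. Their algorithm stops once the test error is small. We ask whether the task vector survives further training, and find that the filler words of the question decide the answer.

With $K$ tasks and $M$ context tokens, minimizers of the population cross-entropy over a large dictionary perform task vector arithmetic if and only if $K\gg M$. The query-dependent part of their output has order $\min\{1,M/K\}$. For a fixed question template we find the optimum exactly, and its error jumps from 0 to 1 at an explicit value of $M/K$. For long questions, in a regime where values learn faster than attention, we prove that gradient flow from Gaussian initialization acquires the task vector and then loses it. The loss keeps falling, while the error on the training distribution goes from 1 to 0 and back to at least $1/e$. Without polysemy it returns to 1 permanently.

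## 1 Introduction

Language models often compress an in-context learning (ICL) task into one vector (Hendel et al., 2023; Todd et al., 2024). For some factual tasks they add this vector to the query, so that "Poland" plus "capital" gives "Warsaw" (Merullo et al., 2024). Bu et al. (2025) gave an optimization theory for this mechanism. In their model, gradient descent on QA sentences reaches an iterate whose attention output is the task vector, whereas training on word-label demonstrations fails.

**Role of Filler Tokens.** Their explanation is that a prefix such as "What is the capital of" contains no information about the particular answer, so attention has nothing harmful to retrieve. However, the attention *weights* depend on the query. A head can store pieces of answers in the values of "what", "is" and "the", and let the query select among them.

> **Research Question 1.** When is the task vector what cross-entropy asks the attention head to produce?

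**Role of the Stopping Rule.** Their guarantee concerns a suitable stopping time. In this model the logits are bounded, so the loss continues to exert pressure after every answer is correct.

> **Research Question 2.** What happens to vector arithmetic if training continues?

We make three contributions.

1. We show that the task vector results from a dimension bottleneck. The $M-1$ fillers supply $M-1$ directions, which $K$ tasks must share. We give matching bounds for the QA distribution of Bu et al. and an exact solution for a fixed template.
2. We prove that population gradient flow can learn the task vector, keep it for an arbitrarily long time, and then lose both the vector and its accuracy. No noise or finite-sample overfitting is involved.
3. We separate QA from ICL training at the population optimum. When $K\gg M$, QA minimizers have error near 0, while minimizers on long ICL prompts have error near 1. A second attention head removes the advantage of QA.

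**Remark 1.1 (Scope).** We use noise-free tokens and the population loss. The results on minimizers do not depend on how the model is trained. The dynamical theorem needs a larger attention initialization than Bu et al. assume, and its constants are not explicit. It does not contradict their finite-time guarantee.

### 1.1 Related Work

**Task Vector Theory.** Dong et al. (2025) obtain task vectors at critical points of linear transformers and identify a rank-one limitation. Wang et al. (2026) analyze a regularized one-layer model whose attention output acts as a function vector. Huang et al. (2026) study the fine-tuning dynamics of in-context recall. We know of no earlier description of the minimizers, or of training beyond the task vector phase, in the model of Bu et al.

**Transience.** ICL can fade during training (Singh et al., 2023) and depends on task diversity (Raventós et al., 2023). Closest to us, Turnbull and Simon (2026) use an approximate kernel eigenanalysis to explain ICL as an underfitted stage on the way to memorization. In their setting the error rises on unseen tasks and keeps falling on training tasks. In ours it rises on the training distribution itself. It is classical that surrogate minimization over a restricted class can classify badly (Ben-David et al., 2012), and Gusev et al. (2026) study non-monotone accuracy at vanishing initialization.

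**Context Tokens as Parameters.** Petrov et al. (2024) observed that a prefix shifts a head's output within a subspace whose dimension is at most the prefix length. Our upper bound starts from the same observation. Fu et al. (2023) analyze attention with frozen random scores. The exponential features in our proof are those of Choromanski et al. (2021), and our two-head construction uses a gating device found in Ravfogel et al. (2026). The failure we find, returning the query word, is familiar from word analogies (Linzen, 2016).

## 2 Problem Design and Intuition

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $\mathrm{LN}(v)=v/\|v\|$. Outside the dynamical results, $O(\cdot)$ hides absolute constants.

### 2.1 Hierarchical Data Modeling

We use the data of Bu et al. with noise level zero. Fix orthonormal vectors in $\mathbb R^d$: task vectors $a_1,\dots,a_K$, low-level concepts $b_1,\dots,b_K$, and task-irrelevant tokens, or *fillers*, $\nu_1,\dots,\nu_{K'}$. Assume $K'\ge 2K$. Let $S$ be their span and $P_S$ the orthogonal projection onto it.

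**Queries.** Draw a task $k$ uniformly from $[K]$. The set of senses $\mathcal X$ contains $k$, and contains each other index independently with probability $p\in[0,1/K]$. Bu et al. take $p=1/K$. With independent uniform signs $y_i$, and $y=y_k$, set
$$x=\sum_{i\in\mathcal X}(0.1a_i+y_ib_i),\qquad u=u_{k,y}=\frac{a_k+yb_k}{\sqrt2},\qquad \hat x=\frac{0.1a_k+yb_k}{\sqrt{1.01}}.$$
Here $x$ is the query, $u$ is the answer token, and $\hat x$ is the dictionary token of the query word. The $2K$ answer tokens are orthonormal. A query is *single-sense* if $\mathcal X=\{k\}$, which has probability $(1-p)^{K-1}\ge1/e$.

**QA Distribution.** The context consists of $a_k$ and $m=M-1\ge1$ independent uniform fillers. Put
$$\rho=\min\{1,m/K\}.$$
In the *fixed-template* variant, $p=0$ and the fillers are always $\nu_1,\dots,\nu_m$.

**ICL Distribution.** The context consists of $J$ independent word-label pairs for task $k$. Each word is drawn like a query. Its label is $\sum_{i\in\mathcal Y}(a_i+y_ib_i)$, with the same signs as the word and an independent sense set $\mathcal Y$.

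### 2.2 Residual Transformer with Layer Normalization

For context tokens $r_l$ and scores $s(x,r)=(W_Qx)^\top W_Kr$, the model $\theta=(W_Q,W_K,W_V)$ computes
$$H=\sum_l e^{s(x,r_l)}W_Vr_l,\qquad z=\mathrm{LN}(H),\qquad h=x+\gamma z .$$
The softmax denominator cancels inside LN. We consider parameters for which $H$ never vanishes. Bu et al. take the gain $\gamma=1$, and we allow any $\gamma\in[1/2,1]$.

The dictionary $U$ contains the fillers and, for each $i$, the normalizations of $a_i\pm b_i$, $0.1a_i\pm b_i$, $\pm b_i$ and $a_i$. The loss is
$$L(\theta)=\mathbb E[-u^\top h+\Psi(h)],\qquad \Psi(h)=\log\sum_{w\in U}e^{w^\top h}.$$
The model outputs the token with the largest logit. We write $\mathrm{Err}$ for the probability that this is not $u$, and $\mathrm{Echo}$ for the probability that it is $\hat x$. Thus $\mathrm{Err}\ge\mathrm{Echo}$.

**Alignment and Leakage.** Define the alignment $F=\mathbb E[u^\top z]$ and the leakage $\Lambda=\mathbb E[y\,b_k^\top z]$. An output that depends only on the task has zero leakage. Since $\|z\|=1$,
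$$\sqrt2F=1+\Lambda-\tfrac12\mathbb E\|z-a_k\|^2,\qquad 1-F=\tfrac12\mathbb E\|z-u\|^2. \tag{1}$$

**Why a Lower Loss Can Give a Wrong Answer.** For a large dictionary, minimizing $L$ nearly amounts to maximizing $F$ (Lemma A.1). The task vector $z=a_k$ answers correctly, but has $F=1/\sqrt2$. The answer vector $z=u$ has $F=1$, yet
$$(u-\hat x)^\top(x+\gamma u)=(1-u^\top\hat x)\big(\gamma-\sqrt{1.01}\big)<0. \tag{2}$$
A branch that is shorter than the residual stream cannot displace the query word by writing the answer itself.

## 3 Theoretical Results

Initialize $W_Q,W_K$ with independent $N(0,\sigma_0^2)$ entries and $W_V$ with independent $N(0,\sigma_1^2)$ entries. Train all three by gradient flow on the QA loss, with rate $q_V$ for $W_V$ and rate 1 for the others. We measure time in units of $\sigma_1^2dm/(\gamma q_V)$.

**Condition 3.1.** For given $\tau,\kappa>0$ and a large constant $C$:

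1. $M\ge C$, $K'=\lceil m^2/\kappa\rceil$ and $d\ge CK'$.
2. $\sigma_0^2=\tau/\sqrt d$.
3. $0<\sigma_1^2\le q_V/(CMd^{3/2})$.

The second item makes the initial scores of order $\tau$, which may be any positive constant. The third makes the values learn faster than the attention.

**Theorem 3.2 (Transience of Vector Arithmetic).** Fix $K,p,\tau$ and $\varepsilon,\delta>0$. There are $T_1,\varepsilon_0,\kappa_0>0$ such that every $\kappa\in(0,\kappa_0]$ has a time $T_2$ with the following property. For any $T_3\ge T_2$, suppose Condition 3.1 holds with $C$ large enough in terms of these quantities. Then with probability at least $1-\delta$ the flow exists on $[0,T_3]$, and:

- **Start.** At $t=0$, $\mathrm{Err}\ge1-\varepsilon$.
- **Retrieval.** For $T_1\le t\le\varepsilon_0/\kappa$, we have $\mathbb E\|z-a_k\|^2\le\varepsilon$ and $\mathrm{Err}\le\varepsilon$.
- **Collapse.** For $T_2\le t\le T_3$, we have $\mathrm{Err}\ge(1-p)^{K-1}-\varepsilon\ge1/e-\varepsilon$.
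- **Permanence.** If $p=0$, then $\mathbb E\|z-u\|^2\le\varepsilon$ and $\mathrm{Echo}\ge1-\varepsilon$ at every $t\ge T_2$ for which the flow exists.

The time $T_1$ does not depend on $\kappa$. A larger filler vocabulary therefore makes the successful period as long as desired, but does not prevent its end. The proof also shows that all attention scores move by $o(1)$ on $[0,T_3]$, so the collapse is invisible in the attention maps.

We next describe the minimizers. Call $\theta$ an *$\varepsilon$-minimizer* if $L(\theta)\le\inf L+\varepsilon$, and put $\bar\varepsilon=2\varepsilon+40/\sqrt{K'}$. Condition 3.1 is not assumed in the rest of this section.

**Theorem 3.3 (When Task Vectors Are Optimal).** Every $\varepsilon$-minimizer of the QA loss satisfies:

1. $\mathbb E\|z-a_k\|^2+\mathrm{Err}=O(\rho+\bar\varepsilon)$.
2. $\rho/40-\sqrt2\,\bar\varepsilon\le\Lambda\le O(\rho+\bar\varepsilon)$.
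3. If $p=0$, then $\mathbb E\|z-u\|^2+(1-\mathrm{Echo})=O(e^{-m/(4K)}+\bar\varepsilon)$.

Note that $\Lambda^2\le\mathbb E\|z-a_k\|^2$. As $\bar\varepsilon\to0$, the output therefore converges to the task vector if and only if $M/K\to0$. The proof of part 1 uses only $F\ge1/\sqrt2-\bar\varepsilon$. Hence, when $K\gg M$, training that does not increase the loss cannot destroy a learned task vector.

**Proposition 3.4 (Exact Law and Sharp Threshold).** For a fixed template,
$$\max_\theta F=\sqrt{(1+\rho)/2}.$$
If $\rho<1$, every $\varepsilon$-minimizer satisfies
$$(a_k^\top z,\;y\,b_k^\top z)=\frac{(1,\rho)}{\sqrt{1+\rho}}$$
up to an $L^2$ error $O(\sqrt{\bar\varepsilon}/(1-\rho))$. Let $\rho_c(\gamma)\in(0,1)$ be the unique solution of
$$\frac{1+\gamma\rho/\sqrt{1+\rho}}{0.1+\gamma/\sqrt{1+\rho}}=\ell_*:=\tan\frac{\pi/4+\arctan10}{2}. \tag{3}$$
Fix $\gamma$, and let $\bar\varepsilon\to0$ and $\rho\to\rho_\infty$. Then $\mathrm{Err}\to0$ if $\rho_\infty<\rho_c$, and $\mathrm{Echo}\to1$ if $\rho_\infty>\rho_c$.

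Numerically, $\rho_c(1/2)\approx0.307$ and $\rho_c(1)\approx0.996$. The last result shows how much the task vector depends on the bottleneck.

**Proposition 3.5 (Fragility of the Task Vector).**

1. Every $\varepsilon$-minimizer of the ICL loss has $1-\mathrm{Echo}=O(1/J+p+\bar\varepsilon)$.
2. If two softmax heads are summed before LN, every $\varepsilon$-minimizer of the QA loss has $1-\mathrm{Echo}=O(\bar\varepsilon)$, for all $K$ and all $M\ge2$.
3. With one head and $K'>800$, no parameter with $W_V\nu_j=0$ for all $j$ is a local minimizer of the QA loss.

Bu et al. trace the failure of ICL training to imbalance in a finite sample. Part 1 exhibits a failure that remains with infinite data. Part 3 shows that their idealized solution, in which the values ignore the fillers, is not even locally optimal.

## 4 Proof Idea

- **Upper bound.** The output lies in the span of one task value and $m$ filler values. The fillers do not depend on the task, so their span captures at most an $m/(2K)$ fraction of an average answer.
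- **Lower bound.** Assign each filler to one signed concept $\pm b_i$, and let the query attend to the fillers that match it.
- **Dynamics.** In a long question the fillers act as random features of the query. Their initial values add a vector of nearly constant length orthogonal to the dictionary, which smooths the singularity of LN.

To make the last point precise, let $q=(k,x)$ range over the finitely many task-query pairs, with probabilities $\mu_q>0$ and answers $u_q$. Choose unit vectors $\psi_x$ with $\psi_x^\top\psi_{x'}=e^{-\tau^2\|x-x'\|^2/2}$. They are linearly independent, because the Gaussian kernel is strictly positive definite.

Given weights $c_q>0$, put $g_q=(c_qe_k,\sqrt\kappa\,\psi_x)$, where $e_k$ is the $k$-th basis vector of $\mathbb R^K$. Define
$$\zeta(H)=\frac H{\sqrt{1+\|H\|^2}},\qquad \phi_q(H)=u_q^\top\zeta(H).$$
The *limit system* is gradient ascent on $\hat F(B)=\sum_q\mu_q\phi_q(Bg_q)$:
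$$\dot B=\sum_q\mu_q\nabla\phi_q(H_q)\,g_q^\top,\qquad H_q=Bg_q,\qquad B(0)=0. \tag{4}$$

**Lemma 4.1 (Reduction).** Fix $K,p,\tau,\kappa,T$, and let $C\to\infty$ in Condition 3.1. Take $c_q=\exp(s(x,a_k)-\tau^2\|x\|^2)$ at initialization. The flow exists on $[0,T]$ with probability tending to 1, and
$$\sup_{t\le T}\ \mathbb E\|P_Sz-\zeta(H_q(t))\|\to0\quad\text{in probability.}$$
The law of $(c_q)$ converges in total variation to a law depending only on $K,p,\tau$.

### 4.1 Phase 1: The Task Token Learns the Task Vector

When $\kappa$ is small, the fillers learn slowly. The value of $a_k$ must serve both answers $u_{k,\pm}$, and it turns toward their bisector.

**Lemma 4.2.** If $\kappa=0$, then $\zeta(H_q(t))\to a_k$ for every $q$. In particular, $\hat F\to1/\sqrt2$.

### 4.2 Phase 2: The Fillers Learn the Answer

For any $\kappa>0$, each single-sense query has a feature direction of its own. We track progress along it against the growth of $\|B\|$, in the manner of the perceptron proof (Novikoff, 1962).

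**Lemma 4.3.** If $\kappa>0$, then $|\phi_q(H_q(t))|\to1$ for every single-sense $q$. If also $p=0$, then $1-\hat F=O(t^{-1/2})$.

Once $F$ is near 1, monotonicity of the loss keeps it there, whatever the attention does afterwards. This gives permanence.

## 5 Conclusion, Limitations, and Future Work

In this model, a query-independent task vector is what one head produces when it has too few context tokens to express the answer. Given enough fillers, demonstrations or heads, cross-entropy prefers a query-dependent output, even at the cost of accuracy.

The conclusions about errors rely on bounded logits and a gain of at most 1. At $\gamma=1$ the margin in (2) is only about $0.0011$, so very large dictionaries are needed for our bounds to apply. At $\gamma=1/2$ it is about $0.11$. The conclusions about the direction of $z$ do not use this margin.

We have not proved collapse from the small attention initialization of Bu et al., where the scores would first have to learn to distinguish the fillers. We have also not proved permanence under polysemy. We report no experiments.

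## Appendix A. Preliminary Lemmas

**Lemma A.1 (Loss and Alignment).** If $\|w\|\le1$, then $\|\nabla\Psi(x+w)\|\le20/\sqrt{K'}$. Consequently, for any two models with unit outputs, $L(\theta)\le L(\theta')+\varepsilon$ implies $F(\theta)\ge F(\theta')-\bar\varepsilon$.

*Proof.* All logits lie in $[-2.005,2.005]$. The softmax vector $\omega$ therefore satisfies $\|\omega\|^2\le\max_j\omega_j\le e^{4.01}/K'$. The dictionary splits into mutually orthogonal blocks of at most seven unit vectors, so its matrix has $\|U\|_{\rm op}\le\sqrt7$. Hence $\|\nabla\Psi\|=\|U\omega\|\le20/\sqrt{K'}$.

Now $L=-\mathbb E[u^\top x]-\gamma F+\mathbb E\Psi(x+\gamma z)$. The last term varies by at most $40\gamma/\sqrt{K'}$ between models. Divide by $\gamma\ge1/2$. ∎

**Lemma A.2 (Decoding).** There is an absolute constant $\delta_0>0$ such that:

- if $P_Sz$ is within $\delta_0$ of $a_k$, the output is $u$;
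- if it is within $\delta_0$ of $u$, the output is $\hat x$;
- if it is within $\delta_0$ of $-u$ or of $0$, the output is not $u$.

Equation (3) has a unique solution in $(0,1)$. Suppose the query is single-sense and $(a_k^\top z,yb_k^\top z)=(1,\rho)/\sqrt{1+\rho}$. Then the output is $u$ for $\rho<\rho_c$ and $\hat x$ for $\rho>\rho_c$, with a margin bounded below in terms of $\rho$ and $\gamma$.

*Proof.* In the coordinates $(a_k,yb_k)$, the seven tokens of task $k$ have slopes $0,\pm1,\pm10,\pm\infty$. Among them, the winner is the one nearest in angle to $h$. If $h$ has positive coordinates and slope $\ell$, the winner is $u$ for $\sqrt2-1<\ell<\ell_*$, and $\hat x$ for $\ell_*<\ell\le10$.

When $z$ has coordinates $(1,\rho)/\sqrt{1+\rho}$, the slope $\ell$ is the left side of (3), which strictly increases in $\rho$. At $\rho=0$ it lies in $[0.9,1.67]$, below $\ell_*\approx2.110$. At $\rho=1$ it is below 3, and it exceeds $\ell_*$ by (2). This gives $\rho_c$.

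For these coordinates, $u^\top h\ge1.6/\sqrt2>1.13$. Tokens outside task $k$ have logits at most 1 if the query is single-sense. They have logits at most $\sqrt{1.01}$ if $P_Sz\in\{a_k,u\}$. So they cannot win.

For $-u$ and $0$, use (2) with $\gamma$ replaced by $-\gamma$ and by $0$. Finally, the logits are 1-Lipschitz in $P_Sz$, and the margins in the four listed cases are uniformly positive over $\gamma\in[1/2,1]$. ∎

**Lemma A.3 (Bottleneck).** Let $0\le m\le K$ and $\rho=m/K$, and fix vectors $v_1,\dots,v_K$. Let $P$ be a random orthogonal projection of rank at most $m$, independent of $(k,y)$. Let $z$ be any random vector with $\|z\|\le1$ and $z\in\mathbb R_{\ge0}v_k+\operatorname{range}P$.

Put $F_\rho=\sqrt{(1+\rho)/2}$ and $\eta=F_\rho-\mathbb E[u^\top z]$. Then $\eta\ge0$, and:

(a) $\mathbb E\|z-a_k\|^2=O(\rho+\eta)$.

(b) If $\rho<1$, then $(a_k^\top z,yb_k^\top z)=(1,\rho)/\sqrt{1+\rho}$ up to an $L^2$ error $O(\sqrt\eta/(1-\rho))$.

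*Proof.* Let $e$ be the normalization of $(I-P)v_k$, or zero if that vector vanishes. Write $u_\pm=u_{k,\pm}$ and
$$\alpha_\pm=\max\{e^\top u_\pm,0\},\qquad \pi_\pm=Pu_\pm+\alpha_\pm e,\qquad \Delta=1-\alpha_+^2-\alpha_-^2\in[0,1].$$
We have $z=Pz+(e^\top z)e$ with $e^\top z\ge0$. Hence $u^\top z\le\pi_y^\top z\le\|\pi_y\|$.

The $2K$ answers are orthonormal and independent of $P$, so $\mathbb E\|Pu\|^2\le\rho/2$. Since $y$ is independent of $(k,e)$,
$$\mathbb E\|\pi_y\|^2\le F_\rho^2-\tfrac12\mathbb E\Delta .$$
This gives $\eta\ge0$. Expanding the squares also gives
$$\mathbb E\|\pi_y-F_\rho z\|^2+\tfrac12\mathbb E\Delta\le2\eta,\qquad \mathbb E(\|\pi_y\|-F_\rho)^2\le2\eta .$$
Moreover, $\|e-\alpha_+u_+-\alpha_-u_-\|^2\le\Delta$. Writing $\approx$ for equality up to $O(\sqrt\eta)$ in $L^2$, we have shown
$$F_\rho z\approx\pi_y,\qquad \|\pi_\pm\|\approx F_\rho,\qquad \alpha_+^2+\alpha_-^2\approx1,\qquad e\approx\alpha_+u_++\alpha_-u_- . \tag{5}$$

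(a) Allow errors $O(\sqrt{\rho+\eta})$. Then $Pu_\pm$ is negligible, and (5) gives in turn $\alpha_\pm\approx1/\sqrt2$, $e\approx a_k$ and $z\approx a_k$.

(b) Since $Pe=0$, (5) gives $\alpha_+Pu_+\approx-\alpha_-Pu_-$. It also gives $\|Pu_\pm\|^2\approx F_\rho^2-\alpha_\pm^2$. All these quantities are bounded, so taking squared norms yields
$$0\approx(\alpha_+^2-\alpha_-^2)(F_\rho^2-\alpha_+^2-\alpha_-^2)\approx-\tfrac{1-\rho}2(\alpha_+^2-\alpha_-^2).$$
Now allow errors $O(\sqrt\eta/(1-\rho))$. Then $\alpha_\pm\approx1/\sqrt2$ and $e\approx a_k$. Therefore
$$a_k^\top z\approx\alpha_y/F_\rho\approx1/\sqrt{1+\rho},\qquad u^\top z\approx\|\pi_y\|^2/F_\rho\approx F_\rho .$$
Conclude with $yb_k=\sqrt2u-a_k$. ∎

For QA sentences with $m\le K$, the lemma applies with $v_k=W_Va_k$ and $P$ the projection onto the span of the sentence's filler values.

## Appendix B. Loss Minimizers

Any bilinear score is realizable with $W_Q=I$, and the values of orthonormal tokens can be prescribed freely. Whenever we pass from an $L^2$ bound on $z$ to a bound on Err or Echo, we use Lemma A.2 and Markov's inequality.

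### B.1 Proof of Theorem 3.3

Form $2K$ disjoint classes of $\lfloor K'/(2K)\rfloor$ fillers, indexed by $(i,\sigma)\in[K]\times\{\pm1\}$. Give any remaining fillers value zero. The number $N_{i,\sigma}$ of fillers from a class in a sentence is binomial, with mean $\bar N\ge m/(4K)$.

Give the task token $a_k$ score 0 and value $a_k$. Give class $(i,\sigma)$ the score $A\sigma b_i^\top x$. This equals $A$ if $i\in\mathcal X$ and $\sigma=y_i$, and is at most 0 otherwise.

*Parts 1 and 2.* Give class $(i,\sigma)$ the value $\beta e^{-A}\sigma b_i$, with $\beta>0$. As $A\to\infty$,
$$H\to a_k+\beta\sum_{i\in\mathcal X}N_{i,y_i}y_ib_i .$$
For $0\le t\le s$ we have $(1+t)/\sqrt{1+s^2}\ge1+t-s^2$, because $1-(1+s^2)^{-1/2}\le\min\{s,s^2\}/2$. Apply this with $t=\beta N_{k,y}$ and $s^2=\beta^2\sum_{i\in\mathcal X}N_{i,y_i}^2$. Since $\mathbb E|\mathcal X|\le2$,
$$\sqrt2\sup F\ge1+\beta\bar N-2\beta^2\bar N(1+\bar N).$$
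The choice $\beta=1/(4(1+\bar N))$ gives
$$\sqrt2\sup F\ge1+\frac{\bar N}{8(1+\bar N)}\ge1+\frac\rho{40}.$$
Lemma A.1 and (1) now give the lower bound on $\Lambda$.

The upper bounds are trivial if $m\ge K$. Otherwise $F\ge1/\sqrt2-\bar\varepsilon$, so $\eta\le\rho+\bar\varepsilon$ in Lemma A.3. Part (a) of that lemma proves part 1. Substituting part 1 and $F\le F_\rho$ into (1) bounds $\Lambda$ from above.

*Part 3.* Give class $(i,\sigma)$ the value $u_{i,\sigma}$ instead. Then $u^\top z\ge0$ always. As $A\to\infty$, we have $z\to u$ whenever $N_{k,y}\ge1$. Hence $\sup F\ge1-e^{-m/(4K)}$. Apply Lemma A.1 and (1). ∎

### B.2 Proof of Proposition 3.4

Suppose $m\le K$. Lemma A.3 gives $F\le F_\rho$.

Horn (1954) proved that any vector majorized by a given spectrum is the diagonal of a real symmetric matrix with that spectrum. So there is a rank-$m$ projection $P$ onto a subspace of $\operatorname{span}(b_1,\dots,b_K)$ with $\|Pb_k\|^2=\rho$ for every $k$. Let $w_1,\dots,w_m$ be an orthonormal basis of its range. Set
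$$W_V\nu_j=w_j,\qquad W_Va_k=\tfrac12a_k-\sum_jw_j,\qquad s(x,a_k)=0,\qquad e^{s(x,\nu_j)}=1+\tfrac12y\,w_j^\top b_k .$$
These scores are realizable, because the $2K$ single-sense queries are linearly independent. Then $H=\frac12(a_k+yPb_k)$, so $F=F_\rho$. If $m>K$, use $K$ fillers in this way and give the others value zero.

The remaining claims follow from Lemmas A.1, A.3(b) and A.2. When $\rho_\infty=1$, use $F\to1$ and (1) in place of Lemma A.3(b). ∎

### B.3 Proof of Proposition 3.5

For parts 1 and 2, Lemma A.1 and (1) reduce the claims to constructing models with $F$ near 1.

*Part 1.* Take
$$s(x,r)=\sum_i(b_i^\top x)(b_i^\top r),\qquad W_V=\sum_i\Big(\frac{a_ia_i^\top}{0.55}+\frac{b_ib_i^\top}{\tanh1}\Big).$$
Condition on $(k,x)$. The number $Z=\mathbb Ee^{s(x,r)}\ge1$ is the same for words and labels.

Under the law tilted by $e^{s}/Z$, the senses of $r$ remain independent. The $b_k$ coordinate has mean $y\tanh1$. The $a_k$ coordinate is $0.1$ for words and $1$ for labels. Each other sense is present with probability at most $p\cosh1$. Thus $H/(2JZ)$ has mean $\sqrt2u+O(p\sqrt K)$.

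A token with $N$ senses has $|s|\le N$ and $\|r\|^2\le2N$. Since $N-1$ is binomial with mean at most 1, we have $\mathbb E[Ne^{2N}]=O(1)$. The $J$ pairs are independent, so
$$\mathbb E\|H/(2JZ)-\sqrt2u\|^2=O(1/J+p^2K)=O(1/J+p).$$
The inequality $\|\mathrm{LN}(v)-\mathrm{LN}(w)\|\le2\|v-w\|/\|w\|$ now gives $1-F=O(1/J+p)$.

*Part 2.* In head $\sigma\in\{\pm1\}$, give the fillers score 0 and value 0. Give $a_k$ the score $A\sigma b_k^\top x$ and the value $u_{k,\sigma}$. As $A\to\infty$, head $y$ outputs $u$ and the other head outputs 0. Hence $\sup F=1$.

*Part 3.* At such a parameter, $z=\mathrm{LN}(v_k)$ with $v_k=W_Va_k$, whatever the attention is. If the parameter is a local minimizer, then so is every nearby parameter with the same $W_V$. At all of them the derivative with respect to $W_V\nu_1$ vanishes, which says
$$\mathbb E\Big[e^{s(x,\nu_1)-s(x,a_k)}\,\frac{(I-zz^\top)(u-\nabla\Psi(h))}{\|v_k\|}\Big]=0.$$
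By analyticity, this holds for all $W_Q,W_K$. Take $s(x,r)=(w^\top x)(\nu_1^\top r)$ with $w$ arbitrary.

The functions $w\mapsto e^{w^\top x}$ are linearly independent for distinct $x$, and a single-sense query occurs with only one task. So the fraction vanishes at both single-sense queries of task $k$. Lemma A.1 then gives
$$\|(I-zz^\top)u_{k,\pm}\|^2\le400/K'<1/2 .$$
But these two squared norms sum to at least 1, a contradiction. ∎

## Appendix C. Training Dynamics

### C.1 Proof of Lemma 4.1

The symbols $O$ and $o$ hold in probability over the initialization, uniformly for $t\le T$ while the flow exists. The symbols $\mathbb E$ and $\mathbb P$ refer to the sentence.

We use the following bound (Davidson and Szarek, 2001). For $N\ge n$, the singular values of an $N\times n$ standard Gaussian matrix lie within $\sqrt n+r$ of $\sqrt N$, with probability at least $1-2e^{-r^2/2}$.

**Step 1: the scores barely move.** Put $V=W_V/(\sigma_1\sqrt{dm})$ and $\lambda=\sigma_1^2dm/q_V=o(d^{-1/2})$. The loss is invariant to the scale of $W_V$. In our time unit, therefore,
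$$\dot V=-\nabla_VL/\gamma,\qquad \dot W_{Q,K}=-\lambda\nabla_{W_{Q,K}}L/\gamma .$$
By Lemma A.1, $L/\gamma$ can decrease by at most 3 for large $K'$. The energy identity and Cauchy–Schwarz give
$$\|V(t)-V(0)\|\le\sqrt{3T},\qquad \|W_{Q,K}(t)-W_{Q,K}(0)\|\le\sqrt{3\lambda T}. \tag{6}$$
Since $\|W_{Q,K}(0)\|_{\rm op}=O(d^{1/4})$, all scores change by $o(1)$, uniformly over tokens.

**Step 2: sentence features.** Let $c(x,r)=\exp(s(x,r)-\tau^2\|x\|^2)$. Condition on $W_Q(0)$. For each context token $r$, collect the $2K$ initial scores $s(a_i,r)$ and $s(b_i,r)$ into a vector. These vectors are i.i.d. centered Gaussian, and their covariance tends to $\tau^2I$. This proves the claim about the law of $(c_q)$.

Gaussian tails, the law of large numbers and Step 1 show that all $c$ and $1/c$ are at most $m^{o(1)}$, and that
$$\frac1{K'}\sum_jc(x,\nu_j)^4=O(1),\qquad \frac1{K'}\sum_jc(x,\nu_j)c(x',\nu_j)=e^{-\tau^2\|x-x'\|^2/2}+o(1).$$

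A sentence with fillers $j_1,\dots,j_m$ has output $z=\mathrm{LN}(Vf)$, where
$$f=c(x,a_k)a_k+\sum_{l=1}^mc(x,\nu_{j_l})\nu_{j_l}.$$
Let $\bar f_q=\mathbb E[f\mid q]$ at time 0. Then $\bar f_q^\top\bar f_{q'}=g_q^\top g_{q'}+o(1)$. Independence of the fillers gives $\|\operatorname{Cov}(f\mid q)\|_{\rm op}\le(m/K')\max c^2=m^{-1+o(1)}$. Hence
$$\|\mathbb E(f-\bar f_q)(f-\bar f_q)^\top\|_{\rm op}=o(1),\qquad \|\mathbb Eff^\top\|_{\rm op}=O(1). \tag{7}$$

Put $\chi=m/\|f\|^2$. Given $q$, the sum $\sum_lc(x,\nu_{j_l})^2$ has mean $(1+o(1))m$ and variance $O(m)$. The rest of $\|f\|^2$ comes from the task token and repeated fillers. It is nonnegative and has mean $O(1+m^2/K')=O(1)$. Therefore
$$\mathbb E|\chi^{-1}-1|=o(1),\qquad \mathbb P(\chi>2)=O(1/m),\qquad \chi\le m^{o(1)}\ \text{for every sentence}. \tag{8}$$

Let $\Gamma=\mathbb E[\chi ff^\top]$. Splitting on the event $\chi>2$ gives $\|\Gamma\|_{\rm op}=O(1)$. Let $f^\circ$ be the feature of any fixed sentence, at any time up to $T$. Then $0\le f^{\circ\top}\mathbb E[f\mid q]\le m^{o(1)}(1+m^2/K')=m^{o(1)}$. With (8) and the covariance bound, this gives
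$$f^{\circ\top}\Gamma f^\circ\le m^{o(1)}+m^{-1+o(1)}\|f^\circ\|^2=o(\|f^\circ\|^2), \tag{9}$$
uniformly over sentences.

**Step 3: the random part of the values persists.** Restrict $V$ to $S$, and write $V_\parallel=P_SV$ and $V_\perp=(I-P_S)V$. Since $\dim S=o(d)$, all singular values of $\sqrt m\,V_\perp(0)$ are $1+o(1)$. Also $\|V_\parallel(0)\|_{\rm op}=o(m^{-1/2})$.

Let $\tilde u=u-\nabla\Psi(h)\in S$. By Lemma A.1, $\tilde u=u+o(1)$. Differentiating the loss gives
$$\dot V=\mathbb E\Big[\frac{(I-zz^\top)\tilde u}{\|Vf\|}f^\top\Big],\qquad \dot V_\perp=-V_\perp\Sigma,\qquad \Sigma=\mathbb E\Big[\frac{\tilde u^\top z}{\|Vf\|^2}ff^\top\Big].$$
Work up to the first time at which some sentence has $\|V_\perp f\|=\|f\|/(2\sqrt m)$. Until then, $\|Vf\|^{-2}\le4\chi$. By Cauchy–Schwarz,
$$|w^\top\Sigma w'|\le8(w^\top\Gamma w)^{1/2}(w'^\top\Gamma w')^{1/2}\quad\text{for all }w,w'.$$
So $\|\Sigma\|_{\rm op}=O(1)$, and Grönwall's inequality gives $\|V_\perp\|_{\rm op}=O(m^{-1/2})$. By (9), we also have $\|\Sigma f^\circ\|=o(\|f^\circ\|)$. Integrating $\dot V_\perp f^\circ$ gives
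$$\|V_\perp f\|=(1+o(1))\|f\|/\sqrt m\quad\text{for every sentence}. \tag{10}$$
The stopping time is therefore not reached. Together with (6), this shows that the flow exists on $[0,T]$.

**Step 4: the learned part follows the limit system.** Let $\tilde B=V_\parallel(t)-V_\parallel(0)$ and $\tilde H_q=\tilde B\bar f_q$. By (6)–(8), $V_\parallel f-\tilde H_q\to0$ in $L^2$. By (8) and (10), $\|V_\perp f\|\to1$ in probability. It follows that $P_Sz-\zeta(\tilde H_q)\to0$ in $L^2$.

It also follows that $Y=P_S(I-zz^\top)\tilde u/\|Vf\|$ satisfies $Y-\nabla\phi_q(\tilde H_q)\to0$ in probability. This convergence holds in $L^2$, because $\|Y\|^2\le16\chi$ and $\mathbb E[\chi\mathbf 1_{\chi>2}]=o(1)$.

For any random vectors $X,X'$, we have $\|\mathbb EXX'^\top\|^2\le\mathbb E\|X\|^2\,\|\mathbb EX'X'^\top\|_{\rm op}$. Using this with (7),
$$\dot{\tilde B}=\mathbb E[Yf^\top]=\sum_q\mu_q\nabla\phi_q(\tilde H_q)\bar f_q^\top+o(1).$$
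Hence
$$\dot{\tilde H}_q=\sum_{q'}\mu_{q'}(g_q^\top g_{q'})\nabla\phi_{q'}(\tilde H_{q'})+o(1).$$
The $H_q$ of (4) solve the same equation without the error term, and both start at 0. The maps $\nabla\phi_q$ and $\zeta$ are Lipschitz, so Grönwall's inequality completes the proof. ∎

### C.2 Proof of Lemma 4.2

We first record identities that hold for every $\kappa\ge0$. Put $R_q=\sqrt{1+\|H_q\|^2}$, and evaluate $\phi_q$ at $H_q$. Then $\nabla\phi_q=(u_q-\phi_q\zeta(H_q))/R_q$, so
$$u_q^\top\nabla\phi_q=\frac{1-\phi_q^2}{R_q},\qquad H_q^\top\nabla\phi_q=\frac{\phi_q}{R_q^2},\qquad 1-\phi_q^2\ge R_q^{-2}. \tag{11}$$
Also $\int_0^\infty\|\dot B\|^2dt\le1$, because $\hat F$ starts at 0 and is at most 1. Hence $\|B(t)\|\le\sqrt t$.

Now let $\kappa=0$. Then $H_q=c_qv_k$, where $v_k$ is the $k$-th column of $B$, and the tasks decouple. Fix $k$, write $v=v_k$, and sum over the pairs $q$ with task $k$. For a scalar function $\beta$,
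$$\dot v=\sum_q\mu_qc_qu_q/R_q-\beta(t)v .$$
Thus $v(t)$ is a positive combination of $u_{k,+}$ and $u_{k,-}$ for $t>0$.

By (11), $\frac d{dt}\|v\|^2=2\sum_q\mu_q\phi_q/R_q^2$. This is a continuous positive function of $v$ on the closed quadrant spanned by $u_{k,\pm}$, with the origin removed. Hence $\|v\|$ increases to infinity, and $c_q\|v\|/R_q\to1$.

Let $\vartheta\in[-\pi/4,\pi/4]$ be the signed angle from $a_k$ to $v$. Since $\sum_q\mu_qu_q=a_k/(\sqrt2K)$,
$$\|v\|^2\dot\vartheta=-\frac{\sin\vartheta}{\sqrt2K}+o(1).$$
As $\|v\|^2\le t$, the integral $\int_1^\infty\|v\|^{-2}dt$ diverges. Therefore $\vartheta\to0$. ∎

### C.3 Proof of Lemma 4.3

Constants here may depend on the features $g_q$ and the probabilities $\mu_q$.

Let $q=(k,x)$ be single-sense. No other pair has the query $x$, and the $\psi_x$ are linearly independent. So there is a vector $g_q^*$ with $g_q^{*\top}g_{q'}=\mathbf 1_{q=q'}$. By (4) and (11),
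$$\dot Bg_q^*=\mu_q\nabla\phi_q,\qquad u_q^\top B(t)g_q^*=\mu_q\int_0^t\frac{1-\phi_q^2}{R_q}\,ds. \tag{12}$$
The first identity gives $\|\nabla\phi_q\|=O(\|\dot B\|)$, and hence $|\dot\phi_q|=O(\|\dot B\|^2)$. This is integrable, so $\phi_q$ converges.

Suppose the limit is not $\pm1$. Then (11) and $R_q=O(\sqrt{1+t})$ give $\|\dot B\|^2=\Omega(1/t)$, which is not integrable. This proves the first claim.

Now let $p=0$. Then (12) holds for every $q$, and the $u_q$ are orthonormal. By (11), Hölder's inequality and (12),
$$\|B(t)\|^2\le2\int_0^t\sum_q\mu_qR_q^{-2}\,ds\le2t^{1/3}\Big(\int_0^t\sum_q\mu_qR_q^{-3}\,ds\Big)^{2/3}=O\big(t^{1/3}\|B(t)\|^{2/3}\big).$$
So $\|B(t)\|=O(t^{1/4})$. For $t\ge1$, every $R_q$ is then $O(t^{1/4})$ on $[0,t]$. By (12),
$$\int_0^t\sum_q(1-\phi_q^2)\,ds=O(t^{1/2}).$$
Choose a time $s\le t$ at which $\sum_q(1-\phi_q^2)=O(t^{-1/2})$.

It remains to determine the signs of the $\phi_q$ at time $s$. At that time $R_q=\Omega(t^{1/4})$ by (11), while
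$$1+\|H_q-(u_q^\top H_q)u_q\|^2=R_q^2(1-\phi_q^2)=O(1).$$
For large $t$, it follows that $|u_q^\top H_q|=\Omega(t^{1/4})$, and that $|u_q^\top H_{q'}|=O(1)$ for $q'\ne q$.

Let $\Theta$ be the Gram matrix of the $g_q$, which is positive definite. We may take $g_q^*=\sum_{q'}(\Theta^{-1})_{qq'}g_{q'}$. Then (12) gives
$$\sum_{q'}(\Theta^{-1})_{qq'}\,u_q^\top H_{q'}\ge0 .$$
Since $(\Theta^{-1})_{qq}>0$, we get $u_q^\top H_q\ge-O(1)$. Thus every $\phi_q$ is positive at time $s$, once $t$ is large. By monotonicity of $\hat F$,
$$1-\hat F(t)\le1-\hat F(s)=O(t^{-1/2}).\qquad∎$$

### C.4 Proof of Theorem 3.2

Fix $\varepsilon'>0$, small in terms of $\varepsilon$ and $\delta_0$. We first choose the constants using the limit system, with $(c_q)$ drawn from the limiting law in Lemma 4.1.

*Retrieval.* By Lemma 4.2, we can choose $T_1$ so that $\hat F(T_1)\ge1/\sqrt2-\varepsilon'$ at $\kappa=0$, except with probability $\delta/4$. Solutions of (4) depend continuously on $\kappa$. So we can choose $\kappa_0<\varepsilon'^2/T_1$ such that $\hat F(T_1)\ge1/\sqrt2-2\varepsilon'$ for all $\kappa\le\kappa_0$, except with total probability $\delta/2$. This bound persists at later times.

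Put $\varepsilon_0=\varepsilon'^2$, and let $T_1\le t\le\varepsilon_0/\kappa$. With $v_k$ the $k$-th column of $B$,
$$\|H_q-c_qv_k\|\le\sqrt{\kappa t}\le\varepsilon' .$$
The map $\zeta$ is 1-Lipschitz, so $\zeta(c_qv_k)$ has alignment at least $1/\sqrt2-3\varepsilon'$. It is also a nonnegative multiple of $v_k$. Lemma A.3(a) with $m=0$ now gives $\mathbb E\|\zeta(H_q)-a_k\|^2=O(\varepsilon')$.

*Collapse.* Fix $\kappa\in(0,\kappa_0]$. By Lemma 4.3, we can choose $T_2$ so that the following hold except with probability $\delta/4$. Every single-sense $q$ has $|\phi_q|\ge1-\varepsilon'$ for all $t\ge T_2$. If $p=0$, then also $\hat F(T_2)\ge1-\varepsilon'$.

*Transfer to the transformer.* Apply Lemma 4.1 with $T=\max\{T_3,\varepsilon_0/\kappa\}$. For large $C$, with probability at least $1-\delta$:

- at $t=0$, $\mathbb E\|P_Sz\|\le\varepsilon'$;
- on $[T_1,\varepsilon_0/\kappa]$, $\mathbb E\|z-a_k\|^2=2-2\mathbb E[a_k^\top P_Sz]=O(\sqrt{\varepsilon'})$;
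- on $[T_2,T_3]$, conditionally on a single-sense query, $\mathbb E\min_\pm\|z\pm u\|^2=O(\varepsilon')$.

Lemma A.2 and Markov's inequality give the first three claims of the theorem.

If $p=0$, we also have $F(T_2)\ge1-2\varepsilon'$. The loss never increases along the flow. By Lemma A.1, $F(t)\ge1-2\varepsilon'-40/\sqrt{K'}$ at every later time. Equation (1) and Lemma A.2 give permanence. ∎
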